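# A sharp uncertainty-aversion threshold for moment-matched streamflow models in the long-run management of river environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust sediment replenishment model of Yoshioka and Tsujimura, the discharge has a tempered stable jump kernel fitted to four stationary moments and the autocorrelation. We determine when the optimal long-run cost $H$ is stable under perturbations of the kernel that such a fit cannot detect. The perturbations preserve the first $k\ge2$ moments and are small in total variation with weight $1+z^k$. Costs are bounded, sediment transport saturates at high discharge, and the Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation is understood in integral form.

Let $\psi$ be the uncertainty aversion, $\lambda$ the decay rate of the autocorrelation, and $H_{\rm F}$ the optimal cost under a permanent flood. If $\psi(H_{\rm F}-H)<k\lambda$, the cost is Lipschitz at the fitted kernel and the HJBI equation remains solvable nearby. If $\psi(H_{\rm F}-H)>k\lambda$, arbitrarily small perturbations raise the cost to exactly $H_{\rm F}-k\lambda/\psi$, and sufficiently small perturbations cannot raise it further. For these perturbed kernels, the equation has no solution in the logarithmic growth class in which it is solvable below the threshold. Over all transport laws considered, the critical aversion is $k\lambda/f(0)$, where $f(0)$ is the depletion penalty.

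## 1. Introduction

### 1.1 Robust river management

Yoshioka and Tsujimura [1] study a manager who inspects a river at costly, adaptively chosen Erlang times and replenishes its sediment. The discharge is a continuous-state branching process with immigration (CBI process). Following Anderson et al. [2], nature may distort the jump kernel at a price proportional to relative entropy. The optimal long-run cost, called the effective Hamiltonian, is the ergodic constant of an HJBI equation. For a tempered stable kernel, they give a verification result for bounded potentials and a comparison result for small uncertainty aversion.

### 1.2 Moment matching

The discharge model in [1] is identified from the mean, standard deviation, skewness, kurtosis, and autocorrelation. Later streamflow models are also identified by moment matching [3]. These statistics do not determine the far tail of the kernel.

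One might expect the tail to be harmless, since the costs are bounded and the objective already allows for misspecification. We ask how far the theory extends when only $k$ moments of the kernel are controlled.

### 1.3 Related results

Entropy penalties require exponential moments when the loss is unbounded [4]. This obstruction is absent here. Ergodic problems with jumps have been studied for fixed benchmark models under risk-sensitive [5] and robust [6] criteria. Stettner [7] proves stability of risk-sensitive averages with respect to the control, assuming uniform ergodicity and uniformly equivalent transition probabilities. The discharge process has neither property.

The closest negative result is the two-state example of Cavazos-Cadena and Fernández-Gaucherand [8], revisited by Jaśkiewicz [9]. There, a transient state destroys the optimality equation at a critical risk factor, above which the value depends on the initial state. In our problem the value is always independent of the initial state.

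The mechanism we use, in which rare long excursions determine an exponential growth rate, is familiar from pinning models and renewal theory [10, 11]. We are not aware of an earlier result that locates the stability threshold of a moment-matched robust control model or computes the jump in its value.

### 1.4 Objectives and contributions

For a kernel with a power tail of index $k$, a flood of height $x$ costs nature about $k\ln x$ in entropy and lasts about $\lambda^{-1}\ln x$. This suggests that nature can buy flood time at the price $k\lambda/\psi$. Under the assumptions of Section 2, we prove that this price governs stability exactly.

**(i) Stability.** If $H_{\rm F}-H<k\lambda/\psi$, the value is Lipschitz at the benchmark among kernels with the same $k$ moments (**Proposition 2**).

**(ii) Breakdown.** If $H_{\rm F}-H>k\lambda/\psi$, explicit moment-matched kernels arbitrarily close to the benchmark have value $H_{\rm F}-k\lambda/\psi$. Their HJBI equations have no solution in the growth class (7) (**Proposition 3**).

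**(iii) Sharpness.** The condition $\psi f(0)<k\lambda$ gives stability for every admissible transport law. Its constant cannot be increased, whatever the streamflow parameters (**Proposition 4**).

The proofs are in **Appendix A**. They use three estimates on the discharge, proved independently in **Appendix B**.

## 2. Mathematical model

### 2.1 System dynamics

Fix $\rho,\underline Q>0$ and $A\ge0$. For a kernel $\mu$ on $(0,\infty)$, the discharge is the strong solution [12] on $[\underline Q,\infty)$ of

$$
dQ_t=-\rho(Q_t-\underline Q)\,dt+\int_0^\infty\!\!\int_0^{Q_{t-}+A}z\,N(dz,du,dt), \tag{1}
$$

where the Poisson measure $N$ has compensator $\mu(dz)\,du\,dt$. Write $X=1+A+Q$ and $M_j(\mu)=\int z^j\mu(dz)$. The benchmark kernel is

$$
\nu(dz)=az^{-1-\alpha}e^{-bz}dz,\qquad a,b>0,\quad 0\le\alpha<1,\quad \lambda:=\rho-M_1(\nu)>0 .
$$

Fix an integer $k\ge2$. Let $\mathcal N_k$ be the set of kernels with unbounded support such that $M_j(\mu)=M_j(\nu)$ for $1\le j\le k$. All of them give the same first $k$ stationary moments of $Q$ and the same autocorrelation $e^{-\lambda t}$ [1, Appendices C and D]. We use the distance

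$$
d(\mu_1,\mu_2)=\int_0^\infty(1+z^k)\,|\mu_1-\mu_2|(dz). \tag{2}
$$

Between replenishments, the storage $S_t\in[0,\bar S]$ follows $dS_t=-F(Q_t,S_t)dt$. The transport rate $F\ge0$ is bounded, nondecreasing in both variables, continuous for $S>0$, and zero at $S=0$. As in [1, Eq. (47)], it saturates: $F(Q,\cdot)=F(\bar Q,\cdot)$ for $Q\ge\bar Q$. By monotonicity, the storage path is unique, nondecreasing in $S_0$, and nonincreasing in the discharge path.

### 2.2 Erlangization

A clock ticks after independent exponential times of mean $W$. Each tick lowers the phase $l\in\{1,\dots,\bar L\}$ by one. At a tick in phase 1, the manager pays $o>0$ to observe the state, then chooses a replenishment $\eta\in[0,\bar S]$ and a new phase $i$. With $c_0,c_1>0$, a tick acts by

$$
\mathcal Ku(Q,S,l)=\begin{cases}u(Q,S,l-1),&l\ge2,\\ \inf_{i,\eta}\{u(Q,\min\{S+\eta,\bar S\},i)+o+c_0\chi_{\{\eta>0\}}+c_1\eta\},&l=1.\end{cases}
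$$

The running cost $f(S)$ is bounded and nonincreasing, with $f(0)>f(\bar S)=0$. The discontinuous choice $f=\chi_{\{S=0\}}$ is allowed.

### 2.3 Model uncertainty

Let $\sigma$ be exponential with mean $W$ and independent of the discharge. Nature chooses the density process $Z$ of a distorted law. For $\psi>0$, its optimal payoff up to the next tick is

$$
\mathcal R_\mu v(Q,S)=\sup_Z\mathbb E\big[Z_\sigma\{v(Q_\sigma,S_\sigma)-\psi^{-1}\ln Z_\sigma\}\big]. \tag{3}
$$

Here $Z$ ranges over bounded nonnegative martingales with $Z_0=1$. For $v$ bounded below, stopping and truncation show that unbounded densities of finite entropy give the same supremum.

Any filtration in which $Q$ is Markov with the law (1) may be used in (3). Indeed, projecting $Z$ onto the natural filtration preserves the reward and does not increase the entropy, while martingales of the natural filtration remain martingales in the larger one.

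### 2.4 HJBI equation and effective Hamiltonian

The HJBI equation of [1] is $h+\mathbb L\Phi+W^{-1}(\Phi-\mathcal K\Phi)-f=0$, where

$$
\mathbb L\Phi=\rho(Q-\underline Q)\partial_Q\Phi+F\partial_S\Phi+\frac{Q+A}{\psi}\int_0^\infty\big\{1-e^{\psi(\Phi(Q+z,S,l)-\Phi(Q,S,l))}\big\}\mu(dz).
$$

The operator (3) is the control representation of $(I+W\mathbb L)^{-1}$. We therefore work with the integral form

$$
\Phi+Wh=\mathcal T_\mu\Phi,\qquad \mathcal T_\mu u:=\mathcal R_\mu(\mathcal Ku+Wf), \tag{4}
$$

which requires no continuity of $\Phi$.

**Definition 1.** A pair $(h,\Phi)$, with $\Phi$ finite, Borel, and bounded below, is a *solution* if (4) holds at every state. It is a *super-solution* if $\Phi+Wh\ge\mathcal T_\mu\Phi$, and a *sub-solution* if the reverse inequality holds.

The function $\mathcal K\Phi$ is universally measurable, so (4) is meaningful. As in the HJBI equation of [1], nature's choice may depend on the phase. We define the effective Hamiltonian by backward recursion over $n$ ticks:

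$$
H(\mu)=\lim_{n\to\infty}\frac{\mathcal T_\mu^n0}{nW}. \tag{5}
$$

## 3. Mathematical analysis

### 3.1 The permanent flood

Let $S^{\rm F}$ solve $dS^{\rm F}_t=-F(\bar Q,S^{\rm F}_t)dt$ from $S$, and set $\mathcal T_{\rm F}u(S,l)=\mathbb E[(\mathcal Ku+Wf)(S^{\rm F}_\sigma,l)]$. Let $H_{\rm F}$ be the limit (5) for $\mathcal T_{\rm F}$. It depends on neither $\mu$ nor $\psi$. Set

$$
H_{\min}=\frac{o}{W\bar L},\qquad \kappa(\mu)=\frac{\psi\,(H_{\rm F}-H(\mu))}{\lambda},\qquad h(p)=H_{\rm F}-\frac{p\lambda}{\psi}. \tag{6}
$$

Thus $H(\mu)=h(\kappa(\mu))$. We consider potentials satisfying, for some constant $C$,

$$
-C\le\psi\Phi\le k\ln X+C. \tag{7}
$$

***Proposition 1.*** *Let $\mu\in\mathcal N_k$. The limits $H(\mu)$ and $H_{\rm F}$ exist, do not depend on the state, and satisfy $H_{\min}\le H(\mu)\le H_{\rm F}\le H_{\min}+f(0)$. Moreover:*

*(i) $\int_1^\infty z^q\mu(dz)<\infty$ for every $q<\kappa(\mu)$.*

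*(ii) If $\kappa(\mu)<k$, there is a solution $(H(\mu),\Phi)$ such that $\psi\Phi-\kappa(\mu)\ln X$ is bounded. In particular, (7) holds.*

### 3.2 Stability below the threshold

***Proposition 2.*** *There are $d_0,C>0$ such that the following hold for $\mu\in\mathcal N_k$ with $d=d(\mu,\nu)\le d_0$.*

*(i) $H(\mu)\le\max\{H(\nu)+Cd,\ h(k)\}$. Also, $\liminf_{d\to0}H(\mu)\ge H(\nu)$.*

*(ii) If $\kappa(\nu)<k$, then $|H(\mu)-H(\nu)|\le Cd$, and (4) has a solution satisfying (7).*

### 3.3 Breakdown above the threshold

***Proposition 3.*** *Assume $\kappa(\nu)>k$. There is $d_0>0$ with the following property. If $\mu\in\mathcal N_k$, $d(\mu,\nu)\le d_0$, and $\int_1^\infty z^q\mu(dz)=\infty$ for all $q>k$, then*

$$
H(\mu)=H_{\rm F}-\frac{k\lambda}{\psi}>H(\nu), \tag{8}
$$

*and (4) has no solution satisfying (7), for any $h\in\mathbb R$.*

Such kernels exist arbitrarily close to $\nu$. Take

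$$
\mu_\varepsilon(dz)=\nu(dz)+\varepsilon\Big\{\frac{\chi_{\{z\ge e\}}}{z^{k+1}(\ln z)^2}-P(z)\chi_{\{1\le z\le2\}}\Big\}dz, \tag{9}
$$

where the polynomial $P$, of degree less than $k$, makes the moments of orders $1,\dots,k$ of the term in braces vanish. It exists because the matrix $(\int_1^2z^{i+j+1}dz)_{0\le i,j<k}$ is positive definite. For small $\varepsilon>0$, the density of $\mu_\varepsilon$ is positive, $\mu_\varepsilon\in\mathcal N_k$, and $d(\mu_\varepsilon,\nu)=O(\varepsilon)$.

Propositions 2 and 3 therefore give the exact size of the discontinuity for every $\psi>0$:

$$
\lim_{r\downarrow0}\ \sup_{\mu\in\mathcal N_k,\ d(\mu,\nu)\le r}|H(\mu)-H(\nu)|=\max\Big\{H_{\rm F}-H(\nu)-\frac{k\lambda}{\psi},\,0\Big\}. \tag{10}
$$

**Remark 1.** The kernels (9) are also close to $\nu$ in the entropy that penalizes nature. The density $\phi=d\mu_\varepsilon/d\nu$ satisfies $|\ln\phi|\le C(1+z)$, so

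$$
\int(\phi\ln\phi-\phi+1)\,d\nu\le\int(\phi-1)\ln\phi\,d\nu=O(\varepsilon).
$$

### 3.4 Sharpness

***Proposition 4.*** *Fix all parameters except $F$.*

*(i) If $\psi f(0)<k\lambda$, then $\kappa(\mu)<k$ for every $F$ as in Section 2.1 and every $\mu\in\mathcal N_k$.*

*(ii) Fix $F_1>0$ and $F_2\ge0$, and take the transport law of [1, Eq. (47)],*

$$
F=\chi_{\{S>0\}}F_1\Delta(1+F_2\Delta),\qquad\Delta=\max\{\min\{Q,\bar Q\}^{0.6}-\hat Q^{0.6},0\},
$$

*with $\bar Q=2\hat Q$. As $\hat Q\to\infty$, we have $H(\nu)\to H_{\min}$ and $H_{\rm F}\to H_{\min}+f(0)$. Hence, if $\psi f(0)>k\lambda$, then $\kappa(\nu)>k$ for all large $\hat Q$.*

When $\psi f(0)>k\lambda$, the jump (10) in part (ii) tends to $f(0)-k\lambda/\psi$. Taking $o$ small and then $\hat Q$ large makes the ratio $H(\mu_\varepsilon)/H(\nu)$ arbitrarily large.

## 4. Application

### 4.1 The Obara Dam model

The identification in [1] uses $k=4$ and gives $\lambda=0.028\ {\rm h}^{-1}$. With a depletion penalty of one unit per day, the critical aversion $4\lambda/f(0)$ is about $2.7$. The values $\psi\le0.01$ used there are on the stable side.

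For those values, Propositions 1, 2, and 4 show that the exponential tail is not needed. Equation (4) is solvable for every kernel in $\mathcal N_4$, and the value is Lipschitz at the fitted kernel. Above the critical aversion, both conclusions fail for the same streamflow model and a suitable transport law, with solvability understood in the class (7).

### 4.2 Finite discharge records

Above the threshold, using the entire discharge record does not remove the difficulty. Assume $\kappa(\nu)>k$, fix $Q_0$ and $T<\infty$, and let $\hat H$ be any estimator based on $(Q_t)_{t\le T}$. Then, for every $r>0$,

$$
\sup_{\mu\in\mathcal N_k,\ d(\mu,\nu)\le r}\mathbb E_\mu|\hat H-H(\mu)|\ge\frac{\lambda(\kappa(\nu)-k)}{2\psi}.
$$

Indeed, the coupling in Lemma B2 makes the records under $\nu$ and $\mu_\varepsilon$ coincide with probability $1-O(\varepsilon)$. On that event, the two errors sum to at least $H(\mu_\varepsilon)-H(\nu)$. Now use (8) and let $\varepsilon\to0$.

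## 5. Conclusions

The quantity $\psi(H_{\rm F}-H)/\lambda$ determines how many moments must be controlled for the robust cost to be stable in the distance (2). With fewer moments, the cost jumps by the amount (10). Any extension of the theory in [1] that asserts continuity of the value, or solvability in the class (7), for all kernels in $\mathcal N_k$ must therefore restrict $\psi$.

Three questions remain. At $\kappa(\nu)=k$, we prove continuity but no two-sided Lipschitz bound. The nonexistence result does not cover every potential outside (7). Transport rates that do not saturate are not treated.

## Appendix A

Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend on $k$ and the model parameters, but not on $\mu\in\mathcal N_k$ or the state. We omit the subscript $\mu$ when it is fixed.

### A.1 Auxiliary results

The operator $\mathcal R$ is order preserving and convex, commutes with adding constants, and satisfies $\mathcal R0=0$. The operator $\mathcal K$ is order preserving and commutes with adding a function of $Q$. By iteration, a super-solution with constant $h$ gives $H\le h$, and a bounded sub-solution gives $H\ge h$.

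We use the entropy inequality $\mathbb E[Z(Y-\ln Z)]\le\ln\mathbb Ee^Y$, valid for probability densities $Z$ [13]. Together with the choice $Z\equiv1$, it gives

$$
\mathbb Ev(Q_\sigma,S_\sigma)\le\mathcal Rv\le\frac1{\psi W}\int_0^\infty e^{-t/W}\ln\mathbb Ee^{\psi v(Q_t,S_t)}\,dt. \tag{11}
$$

Call a function *ordered* if it is Borel, bounded below, nondecreasing in $Q$, and nonincreasing in $S$.

**Lemma A1.** *The operators $\mathcal K$ and $\mathcal R$ preserve ordered functions, with the value $+\infty$ allowed. Let $u_n$ be ordered, with a common lower bound.*

*(i) $\mathcal T(\liminf u_n)\le\liminf\mathcal Tu_n$.*

*(ii) Suppose that $u_n\to u$ pointwise, $\psi u_n\le p\ln X+C$ with $0\le p<k$, and $|u_n-u|\le C+\varepsilon_n\ln X$ with $\varepsilon_n\to0$. Then $\mathcal Tu_n\to\mathcal Tu$ pointwise.*

*Proof.* For ordered $u$, rounding $\eta$ up to a multiple of $\bar S/N$ changes $\mathcal Ku$ by at most $c_1\bar S/N$. Thus $\mathcal K$ is a uniform limit of finite minima. It preserves ordered functions and commutes with their pointwise limits and lower limits.

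Solutions of (1) driven by the same noise preserve the order of their initial values [12], so $\mathcal R$ preserves both monotonicities. For $v$ bounded, the supremum (3) can be restricted to a countable family of $Z$, by $L^1$-separability of each set $\{Z_\infty\le N\}$. This and truncation of $v$ give Borel measurability. Part (i) now follows from Fatou's lemma for each $Z$.

For (ii), fix the initial state and allow constants to depend on it. The functions $v_n=\mathcal Ku_n+Wf$ and $v=\mathcal Ku+Wf$ satisfy the same hypotheses. Put $\mathcal E=\mathbb E[Z_\sigma\ln Z_\sigma]$. The entropy inequality and (20) give $k\,\mathbb E[Z_\sigma\ln X_\sigma]\le\mathcal E+C$. The payoff of $Z$ is therefore at most $C-(1-p/k)\mathcal E/\psi$, so all the suprema can be restricted to $\mathcal E\le C$.

On this set, the variables $Z_\sigma$ are uniformly integrable and $\mathbb E[Z_\sigma\ln X_\sigma]\le C$. Hence $\mathbb E[Z_\sigma|v_n-v|(Q_\sigma,S_\sigma)]\to0$ uniformly in $Z$. ∎

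For integers $R\ge\underline Q$, define $\mathcal T_Ru(Q,\cdot)=\mathcal Tu(\min\{Q,R\},\cdot)$. Put

$$
D=o+c_0+c_1\bar S+\bar LWf(0),\qquad \pi(q)=\mathbb P(Q_\sigma\ge q\mid Q_0=\underline Q),\qquad\Gamma(q)=D+\frac D{\pi(q)}.
$$

Considering one large jump during $[0,1]$ gives

$$
\pi(q)\ge\mathbb P(1\le\sigma\le2)\big(1-e^{-\underline Q\,\mu([qe^{2\rho},\infty))}\big)>0. \tag{12}
$$

**Lemma A2.** *For each of $\mathcal T$, $\mathcal T_R$, and $\mathcal T_{\rm F}$, the limit (5) exists and is a constant in $[H_{\min},H_{\min}+f(0)]$. For the last two operators, there are bounded ordered solutions $(H_R,\Phi_R)$ and $(H_{\rm F},\Phi_{\rm F})$ with these constants, and $0\le\Phi_R\le\Gamma(Q)$.*

*Proof.* Each operator has the form $\mathcal Su=\tilde{\mathcal R}(\mathcal Ku+Wf)$, where $\tilde{\mathcal R}$ preserves order, commutes with adding constants, and maps functions of $Q$ to functions of $Q$. For $\mathcal T_{\rm F}$ there is no variable $Q$.

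Let $u_{n+1}=\mathcal Su_n$ be bounded ordered functions with $u_{n+1}\le u_n+D$. Set $J_n(Q)=\min_lu_n(Q,\bar S,l)$ and $m_n=\inf u_n$. Since $\mathcal Ku_n\ge J_n$, we have $J_{n+1}\ge\tilde{\mathcal R}J_n$. Filling the storage at the first observation gives

$$
u_{n+l}(Q,S,l)\le\tilde{\mathcal R}^lJ_n(Q)+D\le J_{n+l}(Q)+D.
$$

For $\mathcal T$ and $\mathcal T_R$, (11) also gives

$$
m_n+D\ge J_{n+1}(\underline Q)\ge m_n+\pi(q)(J_n(q)-m_n).
$$

Consequently,

$$
0\le u_n-m_n\le\Gamma(Q)\qquad(n\ge\bar L), \tag{13}
$$

with $D$ in place of $\Gamma$ for $\mathcal T_{\rm F}$.

Take $u_0=0$, which is allowed because $0\le\mathcal S0\le D$. The sequence $m_n$ is superadditive, so (13) shows that $u_n/(nW)$ converges to a constant $h$. The function $\varphi(l)=-ol/\bar L$ satisfies $\mathcal K\varphi=\varphi+WH_{\min}$. Comparison with $\varphi$ gives $H_{\min}\le h\le H_{\min}+f(0)$.

For $\mathcal T_R$ and $\mathcal T_{\rm F}$, the oscillation of $u_n$ is bounded in $n$. Since $\sup u_n$ is subadditive, $m_n\le nWh\le\sup u_n$. Thus $u_n-nWh$ is uniformly bounded. By Lemma A1(i), its lower limit $u$ is a super-solution.

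The functions $\mathcal S^ju-jWh$ decrease and are at least $u_j-jWh+\inf u$. By Lemma A1(ii), their limit is a bounded solution. For $\mathcal T_{\rm F}$, the same steps follow from Fatou's lemma and dominated convergence. Finally, normalize $\inf\Phi_R=0$ and apply (13) to $u_n=\Phi_R+nWH_R$. ∎

Fix $\delta$ with $0<2\delta<\min\{1,1/(\rho W)\}$. For $x\ge1$, $p\ge0$, and $N\in[1,\infty]$, set

$$
g_p^\pm(x)=p\ln x\mp x^{-\delta},\qquad\omega_N(x)=\frac x{x+N},\qquad B_p=\Phi_{\rm F}+\psi^{-1}g_p^+(X),
$$

where $\omega_\infty=0$.

**Lemma A3.** *(i) There are $X_*,c>0$ such that, for all $p\in[0,k]$ and all $N$,*

$$
\mathcal T(B_p+\omega_N)\le B_p+\omega_N+Wh(p)-cX^{-\delta}\qquad(X\ge X_*). \tag{14}
$$

*(ii) If $(h(p),U)$ is a super-solution, with $p\ge0$ and $U\ge0$ ordered, then $\psi U\ge p\ln X-C$. The constant may depend on $p$, but is uniform for $p\in[0,k]$.*

*Proof.* The function $v_{\rm F}=\mathcal K\Phi_{\rm F}+Wf$ is nonincreasing in $S$, and $S_t\ge S^{\rm F}_t$. Since $S^{\rm F}$ is deterministic and $\mathbb EZ_t=1$,

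$$
\mathcal T(\Phi_{\rm F}+g)\le\Phi_{\rm F}+WH_{\rm F}+\mathcal Rg \tag{15}
$$

for every function $g$ of $Q$. Part (i) follows from Lemma B1.

For (ii), let $J(Q)=\inf_{S,l}(U-\Phi_{\rm F})$. We have $S_\sigma=S^{\rm F}_\sigma$ unless $Qe^{-\rho\sigma}<\bar Q$, an event of probability at most $CX^{-2\delta}$. From $U+Wh(p)\ge\mathcal T(\Phi_{\rm F}+J)$ and (11),

$$
\psi J(Q)\ge\psi\,\mathbb EJ(Q_\sigma)+p\lambda W-CX^{-2\delta}.
$$

For $\varepsilon>0$, put $G=\psi J-g_p^-+\varepsilon X$. For large $X$ we have $\mathbb EX_\sigma\le X$. By Lemma B1, it follows that $G\ge\mathbb EG(Q_\sigma)+cX^{-\delta}$ for $X\ge X_1$, where $X_1$ does not depend on $\varepsilon$. Since $G\to\infty$ as $X\to\infty$, we obtain $\inf G=\inf_{X\le X_1}G\ge-C$. Let $\varepsilon\to0$. ∎

### A.2 Proof of Proposition 1

The first assertion follows from Lemma A2 and (15) with $g=0$. Write $H=H(\mu)$ and $\kappa=\kappa(\mu)$.

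On ordered functions, $\mathcal T_R$ increases with $R$ and is at most $\mathcal T$. Hence $H_R$ increases to some $h^*\le H$. Following the usual lower-limit argument for optimality inequalities (see [9]), set $U=\liminf_R\Phi_R\le\Gamma$. By Lemma A1(i), $(h^*,U)$ is a super-solution, so $H\le h^*$. With Lemma A3(ii), we obtain

$$
H_R\uparrow H,\qquad\mathcal TU\le U+WH,\qquad\psi U\ge\kappa\ln X-C. \tag{16}
$$

**(i)** By (16), $\mathcal R(\psi^{-1}\kappa\ln X)<\infty$. For $0<q<\kappa$, choose $t>0$ with $\kappa e^{-t/W}=q$. Let $Z$ have terminal value $Z_t$ proportional to $\min\{X_t,N\}^q$. Its entropy at any time is at most $\mathbb E[Z_t\ln Z_t]$. Also, $\ln X_\sigma\ge0$, and $\ln X_\sigma\ge\ln X_t-\rho(\sigma-t)$ on $\{\sigma>t\}$. Therefore

$$
\psi\mathcal R(\psi^{-1}\kappa\ln X)\ge\ln\mathbb E\min\{X_t,N\}^q-q\rho W.
$$

Letting $N\to\infty$ gives $\mathbb EX_t^q<\infty$. Considering the first Poisson atom in $[0,t]$ with $z\ge1$ and $u\le\underline Q$ shows that $\mathbb EX_t^q$ is at least a positive multiple of $\int_1^\infty z^q\mu(dz)$. This proves (i).

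**(ii)** Put $\kappa_R=\psi(H_{\rm F}-H_R)/\lambda\downarrow\kappa$, and take $R$ so large that $\kappa_R<k$. Let $s=\sup(\Phi_R-B_{\kappa_R})$. This supremum can be restricted to $Q\le R$, because beyond $R$ the function $\Phi_R$ is constant in $Q$ and the barrier increases.

From $\Phi_R+WH_R\le\mathcal T\Phi_R\le\mathcal TB_{\kappa_R}+s$ and (14), we get $\Phi_R-B_{\kappa_R}\le s-cX^{-\delta}$ for $X\ge X_*$. Hence $s$ equals the supremum over $X\le X_*$, and

$$
\Phi_R\le B_{\kappa_R}+\Gamma(X_*)+C. \tag{17}
$$

The functions $w_R=\sup_{R'\ge R}\Phi_{R'}$ decrease to $U^+=\limsup_R\Phi_R\ge U$, and they satisfy $\mathcal Tw_R\ge U^++WH$. By (16) and (17), Lemma A1(ii) applies with $\varepsilon_R=(\kappa_R-\kappa)/\psi$. Thus $(H,U^+)$ is a sub-solution. The same bounds give $U^+-U\le C':=\Gamma(X_*)+C$.

The sequence $\mathcal T^jU-jWH$ therefore decreases and stays above $U^+-C'$. By Lemma A1(ii), its limit is an ordered solution $\Phi$, and

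$$
|\psi\Phi-\kappa\ln X|\le C(1+\Gamma(X_*)). \tag{18}
$$

By (12), the right-hand side is uniformly bounded when $d(\mu,\nu)$ is small. ∎

### A.3 Proof of Proposition 2

The kernel $\nu$ has all moments. Applying Proposition 1(ii) with a larger $k$ if necessary, we obtain an ordered solution $(H(\nu),\Phi)$ with $|\psi\Phi-\kappa(\nu)\ln X|\le C$. Let $\Lambda=\beta X$ and $\beta'$ be as in Lemma B3, and put $p=\min\{\kappa(\nu),k\}$.

**Upper bound.** For $\theta\in[0,1]$, define

$$
U_1=(1-\theta)\Phi+\theta\Lambda,\qquad U_2=B_p+C_0,\qquad U=\min\{U_1,U_2\}.
$$

Choose $C_0$ so that $U_2>U_1$ on $\{X\le X_*\}$ for all $\theta$. The function $U$ is ordered. Since $\Lambda\ge\Phi-C$, we have $|\psi U-p\ln X|\le C$ uniformly in $\theta$. Lemma B2 gives

$$
\mathcal T_\mu U\le\mathcal R_\nu(\mathcal KU+Wf+C_1d\,X),
$$

with $C_1$ independent of $\theta$. Choose $\theta=C_1d/\beta'$, which is at most one for small $d$. Since $U\le U_1$ and the costs of one stage are at most $D$,

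$$
\mathcal KU+Wf+C_1d\,X\le(1-\theta)(\mathcal K\Phi+Wf)+\theta(\Lambda+\beta'X+D).
$$

Convexity and Lemma B3 give the first inequality below. The second follows from $U\le U_2$ and (14):

$$
\begin{aligned}\mathcal T_\mu U&\le U_1+W(H(\nu)+Cd)&&\text{everywhere},\\ \mathcal T_\mu U&\le U_2+Wh(p)-cX^{-\delta}&&\text{where }U=U_2.\end{aligned} \tag{19}
$$

Thus $U$ is a super-solution with constant $\max\{H(\nu)+Cd,h(p)\}$. As $h(p)=\max\{H(\nu),h(k)\}$, this proves the upper bound in (i).

**Lower semicontinuity.** Let $(H_R,\Phi_R)$ be the capped solution for $\nu$, and put $v=\mathcal K\Phi_R+Wf$. Lemma B2 with $p=0$ gives $\mathcal R_\nu(v-C_Rd\,X)\le\mathcal T_\mu\Phi_R$. With $\theta=C_Rd/\beta'\le1$,

$$
v\le(1-\theta)(v-C_Rd\,X)+\theta(\sup v+\Lambda+\beta'X).
$$

By convexity and $\mathcal T_\mu\Phi_R\ge0$, we obtain $\mathcal T_\mu\Phi_R\ge\Phi_R+W(H_R-C_R'd)$ for $Q\le R$. Monotonicity in $Q$ extends this to all states. Hence $H(\mu)\ge H_R-C_R'd$. Let $d\to0$ and then $R\to\infty$, using (16).

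**Part (ii).** If $\kappa(\nu)<k$, lower semicontinuity gives $\kappa(\mu)<k$ for small $d$. Proposition 1(ii) provides an ordered solution $\Phi_\mu$, with a uniform bound in (18). By Lemma B2,

$$
\mathcal R_\nu(\mathcal K\Phi_\mu+Wf-C_2d\,X)\le\Phi_\mu+WH(\mu).
$$

Set $\theta=C_2d/\beta'$ and $V=(1-\theta)\Phi_\mu+\theta\Lambda$. Then

$$
\mathcal KV+Wf\le(1-\theta)(\mathcal K\Phi_\mu+Wf-C_2d\,X)+\theta(\Lambda+\beta'X+D).
$$

Therefore $\mathcal T_\nu V\le V+W(H(\mu)+Cd)$, which gives $H(\nu)\le H(\mu)+Cd$. The reverse bound follows from (i), since $h(k)<H(\nu)$. ∎

### A.4 Proof of Proposition 3

Proposition 1(i) gives $\kappa(\mu)\le k$, that is, $H(\mu)\ge h(k)$. Choose $d_0$ such that $H(\nu)+Cd_0<h(k)$. Proposition 2(i) then gives (8). Moreover, (19) with $p=k$ yields

$$
\mathcal T_\mu U\le U+Wh(k)-cX^{-\delta}\quad\text{at every state}.
$$

Suppose that $(h,\Psi)$ is a solution satisfying (7). Then $h\ge H(\mu)=h(k)$, so $\Psi+Wh(k)\le\mathcal T_\mu\Psi$. The number $s=\sup(\Psi-U)$ is finite. Applying $\mathcal T_\mu$ to $\Psi\le U+s$ gives

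$$
\Psi-U_2\le\Psi-U\le s-cX^{-\delta}.
$$

The supremum $s$ can thus be approached only as $X\to\infty$. For large $X$ we have $U=U_2$, because $U_1\ge\Phi-C$ and $\kappa(\nu)>k$. Hence $s=\sup(\Psi-U_2)$.

Put $G_N=\Psi-U_2-\omega_N$ and $s_N=\sup G_N$. Since $s_N\uparrow s$, we can fix a finite $N>X_*$ with $s_N>s-\min\{1/2,cX_*^{-\delta}\}$. Then:

- On $\{X\le X_*\}$, we have $G_N\le s-cX_*^{-\delta}$.
- On $\{X\ge N\}$, we have $G_N\le s-1/2$.
- On $\{X_*\le X\le N\}$, applying $\mathcal T_\mu$ to $\Psi\le U_2+\omega_N+s_N$ and using (14) gives $G_N\le s_N-cN^{-\delta}$.

All three bounds are strictly smaller than $s_N$, a contradiction. ∎

### A.5 Proof of Proposition 4

Proposition 1 gives $\kappa(\mu)\le\psi f(0)/\lambda$, which proves (i).

In (ii), $\bar F=F(\bar Q,\bar S)\to\infty$, and $S^{\rm F}_\sigma=0$ whenever $\sigma\ge\bar S/\bar F$. Using $\varphi(l)=-ol/\bar L$ as a sub-solution gives

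$$
H_{\rm F}\ge H_{\min}+f(0)e^{-\bar S/(\bar FW)}\to H_{\min}+f(0).
$$

Next, Lemma A2 for the transport rate zero gives a bounded $\Phi_0(S,l)$ with $\mathcal K\Phi_0+Wf=\Phi_0+Wh$ and $h\ge H_{\min}$. Sum this equation over $l$ at $S=\bar S$, using $\eta=0$ and $i=\bar L$ as a candidate in the infimum. This gives $\bar LWh\le o$, so $h=H_{\min}$. The function $\Phi_0$ does not depend on $\hat Q$.

The storage is constant until $\tau=\inf\{t:Q_t>\hat Q\}$. After that time, $X_t\ge\hat Qe^{-\rho(t-\tau)}$. Since $\sigma$ is memoryless, every $Z$ satisfies

$$
\mathbb E[Z_\sigma\chi_{\{\tau\le\sigma\}}]\le(1+\rho W)\hat Q^{-1}\,\mathbb E[Z_\sigma X_\sigma].
$$

Hence, with $C_3$ independent of $\hat Q$,

$$
\mathcal T_\nu(\Phi_0+\theta\Lambda)\le\Phi_0+WH_{\min}+\mathcal R_\nu(\theta\Lambda+C_3X/\hat Q).
$$

Take $\theta=C_3/(\beta'\hat Q)$, which is at most one for large $\hat Q$. By convexity and Lemma B3, the last term is at most $\theta(\Lambda+C)$. Thus $H(\nu)\le H_{\min}+C/\hat Q$, with $C$ independent of $\hat Q$. ∎

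## Appendix B

### B.1 Recession from a large flood

**Lemma B1.** *There are $X_*,c>0$ such that, for $\mu\in\mathcal N_k$, $p\in[0,k]$, $N\in[1,\infty]$, and $X\ge X_*$,*

$$
\psi\mathcal R(\psi^{-1}g_p^++\omega_N)\le g_p^++\psi\omega_N-p\lambda W-cX^{-\delta},
$$

$$
\mathbb Eg_p^-(X_\sigma)\ge g_p^-(X)-p\lambda W+cX^{-\delta}.
$$

*The second inequality also holds for $p>k$, with $X_*$ depending on $p$.*

*Proof.* Put $\xi_t=Xe^{-\lambda t}$ and $m=1+\rho(\underline Q+A)/\lambda$. Then

$$
y_t:=\mathbb EX_t=\xi_t+m(1-e^{-\lambda t})\ge1.
$$

For $j\le k$, the generator of $X$ applied to $x^j$ is at most $-j\lambda x^j+Cx^{j-1}$. Itô's formula, localization, and induction on $j$ give $\mathbb EX_t^j\le\xi_t^j+C(1+\xi_t^{j-1})$. In particular,

$$
\mathbb EX_t^k\le y_t^k+Cy_t^{k-1}. \tag{20}
$$

Write $y=y_t$, $r=X_t/y$, and $\Theta(r)=r^k-1-k(r-1)$. Then

$$
\mathbb Er=1,\qquad\mathbb E\Theta(r)\le C/y,\qquad\Theta(r)\ge(r-1)^2\max\{1,r^{k-2}\}.
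$$

Let $g$ be $g_p^++\psi\omega_N$ or $g_p^-$. The functions $g-p\ln x$, $xg'$, and $x^2g''$ are bounded uniformly in $N$ and in bounded ranges of $p$. Use Taylor's formula for $1/2\le r\le2$, and the growth of $g$ together with $yr\ge1$ otherwise. This gives

$$
\begin{aligned}e^{g(yr)-g(y)}&\le1+yg'(y)(r-1)+C\Theta(r)&&(p\le k),\\ g(yr)-g(y)&\ge yg'(y)(r-1)-C(1+\ln y)\Theta(r).\end{aligned}
$$

Taking expectations,

$$
\ln\mathbb Ee^{g(X_t)}\le g(y_t)+C\xi_t^{-2\delta}\quad(p\le k),\qquad\mathbb Eg(X_t)\ge g(y_t)-C\xi_t^{-2\delta}. \tag{21}
$$

Since $\xi_t\le y_t\le\xi_t+m$, both $|\ln y_t-\ln\xi_t|$ and $|y_t^{-\delta}-\xi_t^{-\delta}|$ are at most $C\xi_t^{-2\delta}$. Also, $\mathbb E\xi_\sigma^{-s}=X^{-s}/(1-s\lambda W)$ for $s=\delta,2\delta$. Therefore

$$
\mathbb Eg_p^\pm(y_\sigma)=g_p^\pm(X)-p\lambda W\mp\frac{\delta\lambda W}{1-\delta\lambda W}X^{-\delta}+O(X^{-2\delta}).
$$

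For $X\ge m$, we have $y_\sigma\le X$, so $\omega_N(y_\sigma)\le\omega_N(X)$. Average (21) over $t=\sigma$, use (11), and take $X_*$ large enough to absorb the error $O(X^{-2\delta})$. ∎

### B.2 Change of the kernel

**Lemma B2.** *Let $\mu_1,\mu_2\in\mathcal N_k$ and $d=d(\mu_1,\mu_2)<\infty$. Let $v$ be ordered, with $|\psi v-p\ln X|\le C_*$ for some $p\in[0,k]$. Then, for a constant $C=C(C_*)$,*

$$
\mathcal R_{\mu_1}v\le\mathcal R_{\mu_2}(v+Cd\,X),\qquad\mathcal R_{\mu_1}(v-Cd\,X)\le\mathcal R_{\mu_2}v.
$$

*Proof.* Let $X^0$ be the process with kernel $\mu_0=\mu_1\wedge\mu_2$, and let $(\mathcal G_t)$ be its filtration. For $i=1,2$, use independent Poisson measures to construct a process $Y^i$ that starts at zero, has drift $-\rho Y^i$, and jumps with intensity

$$
Y^i\mu_i(dz)+(X^0-1)(\mu_i-\mu_0)(dz).
$$

Then $X^i=X^0+Y^i$ jumps with intensity $(X^i-1)\mu_i(dz)$, so it is the process with kernel $\mu_i$. Write $v^i_t$ for $v$ evaluated along $X^i$ and its storage path. Since $X^0\le X^2$, we have $v^0_t\le v^2_t$.

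Put $I_t=d\int_0^tX^0_s\,{\rm d}s$. Given $\mathcal G_t$, the event $E_t$ that $Y^1$ has jumped by time $t$ has probability at most $I_t$. The same holds for $Y^2$. The conditional moments $n_j(t)=\mathbb E[(Y^1_t)^j\mid\mathcal G_t]$, with $n_0=1$, satisfy for $1\le j\le k$

$$
n_j(t)\le C\int_0^te^{-\lambda(t-s)}\Big\{\sum_{1\le i<j}n_i(s)\,{\rm d}s+\sum_{0\le i<j}n_i(s)\,{\rm d}I_s\Big\}.
$$

This follows from Itô's formula and $M_i(\mu_1-\mu_0)\le d$. Since $I$ increases, induction gives $n_j(t)\le C(I_t+I_t^j)$. Outside $E_t$ we have $v_t^1=v_t^0$, and therefore

$$
\mathbb E[e^{\psi(v^1_t-v^0_t)}\mid\mathcal G_t]\le1+e^{2C_*}\mathbb E[\chi_{E_t}(1+Y^1_t)^k\mid\mathcal G_t]\le e^{CI_t}.
$$

Given $Z$, put $Z^0_t=\mathbb E[Z_t\mid\mathcal G_t]$. This is again admissible in (3), by Section 2.3. Apply the entropy inequality conditionally on $\mathcal G_t$ to the density $Z_t/Z_t^0$. We obtain

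$$
\mathbb E[Z_t(\psi v^1_t-\ln Z_t)]\le\mathbb E[Z^0_t(\psi v^2_t-\ln Z^0_t)]+C\,\mathbb E[Z^0_tI_t].
$$

Average over $t=\sigma$. By the martingale property and Fubini's theorem, $\mathbb E[Z^0_\sigma I_\sigma]=Wd\,\mathbb E[Z^0_\sigma X^0_\sigma]$. The last expectation is at most $\mathbb E[Z^0_\sigma X^2_\sigma]$, which gives the first inequality. It also equals $\mathbb E[Z_\sigma X^0_\sigma]\le\mathbb E[Z_\sigma X^1_\sigma]$, which gives the second. ∎

### B.3 Exponential moments of the benchmark

**Lemma B3.** *There are $\beta,\beta',C>0$, independent of $F$, such that $\Lambda=\beta X$ satisfies $\mathcal R_\nu(\Lambda+\beta'X)\le\Lambda+C$.*

*Proof.* Choose $\gamma\in(0,b)$ such that $\int(e^{uz}-1)\nu(dz)\le(M_1(\nu)+\lambda/2)u$ for $0\le u\le\gamma$. Fix $t$ and put $u_s=\gamma e^{-\lambda(t-s)/2}$. By Itô's formula, $\exp(u_sX_s-C\int_0^su_r\,dr)$ is a supermartingale on $[0,t]$. Hence

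$$
\ln\mathbb Ee^{\gamma X_t}\le\gamma e^{-\lambda t/2}X+C.
$$

By (11), the assertion holds with $\beta=\gamma/\{\psi(1+\lambda W/2)\}$ and $\beta'=\gamma/\psi-\beta$. ∎
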